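# The rate of weak distillation of quantum resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak distillation produces samples from a resource state although the experiment prepares only free states. We ask for its rate: how many runs on free states are needed per sample, if many samples must be jointly close to independent ideal ones? We answer this for every compact convex set of free states in finite dimension, for protocols that treat the circuit consuming the state as a black box and must work for every such circuit. The asymptotic cost is a single-letter convex program, equal to the largest violation of a Cauchy–Schwarz-type resource witness. It contains no entropy factor and obeys a strong converse against adaptive protocols. It strictly exceeds the overhead of expectation value estimation for every non-free state that has a quasi-probability decomposition. For measured circuits, the cost is attained by classical post-processing with negative acceptance probabilities. The same cost is optimal for circuits with quantum outputs, if these may be processed by arbitrary joint operations. The cost is infinite for every non-free pure state, and we evaluate it in closed form for dephased magic states and isotropic entangled states.

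---

A notion of resource distillation is usually judged by its rate, the number of good copies obtained per copy consumed [1]. Virtual distillation [2], which includes probabilistic error cancellation [3], has a similar figure of merit. It writes the target as $\rho=c_+\sigma_+-c_-\sigma_-$ with free states $\sigma_\pm$, and recovers expectation values with a sampling overhead $\gamma^2$, where $\gamma=c_++c_-$.

Such decompositions can also deliver samples. Liu and Cai [4] did this by estimating the output distribution. Onishi, Hahn, and Takagi [5] then introduced *weak distillation*, together with a rejection sampler whose acceptance ratios are learned from data. At constant failure probability, their bound for one sample of accuracy $\epsilon$ is of order $c_-\gamma\,2^{H_{1/2}}/\epsilon^2$, where $H_{1/2}$ is the Rényi entropy of the outcomes of $\sigma_-$.

This leaves the rate of the new notion undetermined. A trained sampler can be reused, but all its outputs share one estimation error, which a long experiment can detect. Making $K$ outputs jointly accurate by applying the bound above with accuracy $\epsilon/K$ costs order $K^2$ runs. It is therefore unclear whether the rate is positive, whether the entropy must be paid for every sample, and whether negativity is the quantity that governs the answer.

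In this work we determine the rate exactly, for protocols that must work for every circuit without using its description. The cost per sample is a resource monotone $W$ that differs from the negativity. When $W$ is finite, the size of the outcome space affects only a start-up cost, through the smallest ideal outcome probability. For non-free pure states $W$ is infinite. Single samples from such states escape the no-go theorems of physical distillation [5,6], but a no-go theorem returns at the level of rates, as it does for coherence [7].

That Fisher information governs conversion rates between statistical models is an idea going back to Le Cam [8]. Kazi and Marvian [9] and Yamaguchi and Tajima [10] recently obtained such rates for mixed quantum states, with a fixed input and an unknown group element. Here the unknown is an arbitrary channel, the inputs are chosen adaptively from a convex set, and any error below one is allowed. Wei *et al.* [11] recover a single noiseless state from noisy copies by joint operations. Negative weights are also cancelled in collider simulations [12,13], where Ref. [13] matches means and variances. Our protocol for measured circuits reproduces the entire joint distribution.

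***Preliminaries.—*** Let $\mathcal F$ be a nonempty compact convex set of free states on a finite-dimensional system, and let $\rho$ be a known target state. We write $\gamma(\rho)$ for the infimum of $\sum_i|c_i|$ over decompositions $\rho=\sum_ic_i\sigma_i$ with $\sigma_i\in\mathcal F$.

The circuit that consumes the state is a *device*, of which the protocol knows only the finite output size. An $(N,K)$ protocol runs the device at most $N$ times. Each run receives a fresh free state, whose choice may depend on all earlier classical data. We consider two kinds of device.

* A *measurement* $\{M_x\}_x$ has ideal distribution $p_x=\operatorname{Tr}[M_x\rho]$. The protocol processes the outcomes classically and returns $K$ labels. Its error is the total variation distance of their joint law from $p^{\otimes K}$. For $K=1$, the samplers of Refs. [4,5] are of this type.
* A *channel* $\mathcal N$ has quantum outputs. The protocol may store them and apply arbitrary joint operations, which need not be free. Its error is the trace distance of its output from $\mathcal N(\rho)^{\otimes K}$.

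The joint criterion matters. If each sample only had to be accurate on its own, one could learn $p$ once and never run the device again.

A cost $C$ is *$\epsilon$-achievable* if, for every output size, there is a sequence of $(\lfloor CK\rfloor,K)$ protocols whose error on each fixed device of that size has $\limsup_{K\to\infty}$ at most $\epsilon$. The infima of such costs for the two kinds of device are $C^{\rm meas}_\epsilon(\rho)$ and $C^{\rm ch}_\epsilon(\rho)$. The rate is the inverse of the cost.

***Rate of weak distillation.—*** Suppose that, per desired sample, we run $\sigma_i$ on average $n_i$ times and accept each outcome with probability $a_i$. The accepted outcomes have the right frequencies if

$$\sum_i n_ia_i\sigma_i=\rho. \tag{1}$$

For $\rho\notin\mathcal F$, some $a_i$ must be negative. We call a finite list with $n_i\ge0$, $a_i\in\mathbb R$, and $\sigma_i\in\mathcal F$ satisfying (1) a *plan*. Its size and second moment are

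$$n=\sum_in_i,\qquad Q=\sum_in_ia_i^2\sigma_i .$$

A coin of bias $a\notin[0,1]$ has negative formal variance $a(1-a)$ and cannot be tossed. However, we only need the total number of accepted runs with each outcome $x$. Per sample, the coins attached to $x$ have mean total variance $\operatorname{Tr}[M_x(\rho-Q)]$. This suggests calling a plan *admissible* if $Q\le\rho$, and defining

$$W(\rho)=\min\Big\{\sum_in_i\ :\ \sum_in_ia_i\sigma_i=\rho,\quad \sum_in_ia_i^2\sigma_i\le\rho\Big\}. \tag{2}$$

We set $W(\rho)=\infty$ if there is no admissible plan.

**Proposition 1.** *The minimum in (2) is attained when it is finite, and the following hold.*

*(i) With $X$ Hermitian and $E$ positive definite,*

$$W(\rho)=\sup\left\{\frac{(\operatorname{Tr}X\rho)^2}{\operatorname{Tr}E\rho}\ :\ (\operatorname{Tr}X\sigma)^2\le\operatorname{Tr}E\sigma\ \text{ for all }\sigma\in\mathcal F\right\}. \tag{3}$$

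*(ii) $W=1$ on $\mathcal F$. If $W(\rho)<\infty$, then $W(\rho)\ge\gamma(\rho)^2/\omega(\rho)$, where the free weight $\omega(\rho)=\max\{t:t\sigma\le\rho,\ \sigma\in\mathcal F\}$ is less than one for $\rho\notin\mathcal F$.*

*(iii) $W(\rho)<\infty$ if and only if $\rho$ is a linear combination of free states supported within the support of $\rho$.*

*(iv) $W$ does not increase under channels that map free states to free states. If the free states of a composite system are the mixtures of products of free states, then $W(\rho_1\otimes\rho_2)=W(\rho_1)W(\rho_2)$.*

The proof is in Sec. 2 of the Supplemental Material. The duality is in the spirit of Elfving's theorem on optimal designs [14]. Constraints of the form in (3) are familiar as nonlinear witnesses. An example is the Hillery–Zubairy inequality $|\langle A^\dagger\otimes B\rangle|^2\le\langle A^\dagger A\otimes B^\dagger B\rangle$ for separable states [15]. Our main result gives the largest violation of such inequalities an operational meaning.

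**Theorem 2.** *For every nonempty compact convex $\mathcal F$ in finite dimension, every state $\rho$, and every $\epsilon\in[0,1)$,*

$$C^{\rm meas}_\epsilon(\rho)=C^{\rm ch}_\epsilon(\rho)=W(\rho).$$

The proof is in Sec. 5. By Proposition 1(ii), sampling pays both for the negativity of $\rho$ and for the smallness of its free component. By (iii), the rate is positive for every full-rank state in the span of $\mathcal F$, and zero for every non-free pure state.

For the converse, we turn a witness $(X,E)$ into a measurement with many hidden parameters. One ideal sample then carries more information about these parameters than one run on any free state, by the ratio in (3). A localized form of the van Trees argument [16] converts this into a strong converse.

For channels, we randomly purify the outputs [17–19] and filter each copy by acting on its purifying system. The filter depends on an estimate, but it is designed so that the estimation error cancels to first order. The remaining error per copy is of order $1/N$, which $K=O(N)$ copies cannot reveal.

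For measurements, we multiply the generating polynomials of the signed coins and sample from the coefficients. With slack in the variance condition, the negative coefficients have exponentially small total weight. This gives a finite-size guarantee.

**Theorem 3.** *There is a universal constant $\kappa$ with the following property. Take a plan of size $n$ and second moment $Q$, let $A=\max\{1,\max_i|a_i|\}$, and let $0<\delta<1$. For every $K$ there is a nonadaptive protocol with classical post-processing that uses at most $nK/(1-\delta)^3$ runs and has error at most*

$$\kappa\sum_{x:\,p_x>0}\exp\left(-\frac{\delta^3Kp_x}{\kappa A^2}\right) \tag{4}$$

*on every measurement with $\operatorname{Tr}[M_xQ]\le p_x$ for all $x$. For an admissible plan, this includes all measurements.*

The procedure and proof are in Secs. 3 and 4. Suppose that $W(\rho)<\infty$ and that all nonzero $p_x$ are at least a known $p_{\min}$. Using an optimal plan and discarding surplus samples, we reach error $\epsilon\le1/2$ with

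$$N\le\frac{W(\rho)}{(1-\delta)^3}\left[K+O\!\left(\frac{A^2}{\delta^3p_{\min}}\log\frac1{\epsilon p_{\min}}\right)\right]. \tag{5}$$

For a nearly flat distribution, the number of outcomes is thus paid only once, and the dependence on accuracy is logarithmic.

Theorem 3 also applies to pure targets under a promise on the measurement. Write $p^\pm_x=\operatorname{Tr}[M_x\sigma_\pm]$, and suppose the acceptance ratios $p_x/(c_+p_x^++c_-p_x^-)$ of Ref. [5] are all at least $R>0$. Then the plan $n_\pm=c_\pm/R$, $a_\pm=\pm R$ gives cost $\gamma/R$. The zero rate in Theorem 2 means that no single finite cost serves all measurements.

The start-up term in (5) cannot be removed.

**Proposition 4.** *Let $\rho\notin\mathcal F$ have trace distance $T$ from $\mathcal F$. There is $\kappa_\rho>0$ such that, for all integers $r\ge2N\ge2$ and a sufficiently large outcome set, every $(N,1)$ protocol has error at least $T-2N/r$ on some measurement whose nonzero $p_x$ are all at least $\kappa_\rho/r$.*

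The proof is in Sec. 6. In the worst case, improving by a fixed amount on a single run of the nearest free state therefore takes $\Omega(1/p_{\min})$ runs.

***Applications.—*** Distillation usually aims at a pure state $\psi=|\psi\rangle\langle\psi|$. The next result, proved in Sec. 7, gives the cost of approaching it. Write $\ell(\sigma)=1-\langle\psi|\sigma|\psi\rangle$.

**Proposition 5.** *(i) If $\psi\notin\mathcal F$ lies in the span of $\mathcal F$, then*

$$\lim_{\eta\to0}\ \eta\inf_{\ell(\rho)\le\eta}W(\rho)=w(\psi)^2,\qquad w(\psi)=\inf_{\psi=\sum_ic_i\sigma_i,\ \sigma_i\in\mathcal F}\ \sum_i|c_i|\sqrt{\ell(\sigma_i)}>0 .$$

*(ii) Let $\tau$ be a state orthogonal to $\psi$, and put $\rho_\eta=(1-\eta)\psi+\eta\tau$. Suppose that $\ell(\mathcal F)=[e_0,e_1]$ with $0<e_0<e_1$, and that $\rho_{e_0},\rho_{e_1}\in\mathcal F$. Then for $0<\eta\le e_0$,*

$$W(\rho_\eta)=\frac1\eta\left(\frac{\sqrt{e_0e_1}-\eta}{\sqrt{e_1}-\sqrt{e_0}}\right)^2. \tag{6}$$

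For magic, let $\psi$ be the $T$ state. Let $\mathcal F$ be the convex hull of the qubit stabilizer states and the Clifford images of $(1-p)\psi+pI/2$, with $0<p\le1-1/\sqrt2$. Then (6) holds with $e_0=p/2$ and $e_1=1-p/2$. At the value $p=0.1$ used in Ref. [5], a tenfold reduction of the infidelity costs $W\approx16.1$ runs per sample. The decomposition into the two noisy states has $\gamma^2=1.21$. The same $e_0,e_1$ describe error mitigation for a depolarized qubit, where $\mathcal F$ is the Bloch ball of radius $1-p$.

For entanglement, let $\psi$ be maximally entangled in local dimension $k$, and let $\rho_\eta$ be isotropic. Let $\mathcal F$ be the closure of the set of states obtainable by deterministic LOCC from one copy of $\rho_p$, with $0<p\le1-1/k$. The states $\rho_{1-1/k}$ and $\rho_1$ are separable, and separable states have fidelity at most $1/k$ [20]. Since $\rho_p\le k(1-p)\rho_{1-1/k}$, LOCC cannot raise the fidelity above $1-p$. Hence

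$$W(\rho_\eta)=\frac{(\sqrt p-\eta)^2}{\eta\,(1-\sqrt p)^2},\qquad 0<\eta\le p, \tag{7}$$

with no dependence on $k$. Going from $p=0.01$ to $\eta=0.001$ costs $12.1$ runs per sample.

The results for measurements also cover free channels, represented by their normalized Choi states. A circuit with one open slot has outcome probabilities $\operatorname{Tr}[M_x\sigma]$ with $M_x\ge0$, which is all that the proof of Theorem 3 needs. Conversely, every measurement of the Choi state is such a circuit. For wire cutting, the free channels are the entanglement-breaking ones. Then (7) with $p=1-1/k$ is the exact cost of sampling across a depolarizing wire, and an ideal wire has rate zero.

***Conclusions.—*** We have shown that black-box weak distillation has a single-letter rate in every finite-dimensional resource theory with a compact convex set of free states. The rate is the same for every error below one, and the same for classical and quantum outputs. It is set by one condition on a quasi-probability decomposition: its second moment must be dominated by the target state.

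We have determined the dependence of the start-up cost on $p_{\min}$ only up to a logarithm, and we have not optimized its dependence on $\delta$. It also remains open whether the rate for channels can be attained with a bounded quantum memory.

---

# Supplemental Material

## 1. List of symbols

| Symbol | Meaning |
|---|---|
| $N$, $K$ | Number of runs and number of outputs |
| $(n_i,a_i,\sigma_i)$ | A plan, with size $n$ and second moment $Q$ |
| $\operatorname{Poi}(\nu)$ | Poisson law of mean $\nu$ |
| $d_{\rm tv}$ | Total variation distance |
| $g^+$, $g^-$ | Positive and negative parts of a real sequence, $g=g^+-g^-$ |
| $\Vert\cdot\Vert_1$ | Trace norm, or $\ell_1$ norm of a sequence |
| $\Vert\cdot\Vert_2$, $\Vert\cdot\Vert$ | Hilbert–Schmidt norm and operator norm |

Logarithms are natural. Other symbols are local to each proof.

## 2. Proof of Proposition 1

*Part (i).* Take an admissible plan and a pair $(X,E)$ with $E\ge0$ that satisfies the constraint in (3). The Cauchy–Schwarz inequality gives

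$$(\operatorname{Tr}X\rho)^2=\Big(\sum_in_ia_i\operatorname{Tr}X\sigma_i\Big)^2\le n\sum_in_ia_i^2\operatorname{Tr}E\sigma_i\le n\operatorname{Tr}E\rho. \tag{S1}$$

So the supremum in (3) is at most $W(\rho)$.

For the reverse inequality, let $\mathcal K$ be the convex cone of all triples

$$\Big(\sum_in_i,\ \sum_in_ia_i\sigma_i,\ \sum_in_ia_i^2\sigma_i+Z\Big)$$

with $n_i\ge0$, $a_i\in\mathbb R$, $\sigma_i\in\mathcal F$, and $Z\ge0$. It is generated by the points $(\cos^2\phi,\ \cos\phi\sin\phi\,\sigma,\ \sin^2\phi\,\sigma)$ with $\sigma\in\mathcal F$, together with the points $(0,0,\tau)$ with $\tau$ a state. These form a compact set on which the first entry plus the trace of the third equals one. Hence $\mathcal K$ is closed. An admissible plan of size $t$ exists exactly when $(t,\rho,\rho)\in\mathcal K$, so a finite minimum is attained.

Let $0<t<W(\rho)$. Separating $(t,\rho,\rho)$ from $\mathcal K$ gives a real $y$, a Hermitian $X$, and $E\ge0$ such that

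$$y-2a\operatorname{Tr}X\sigma+a^2\operatorname{Tr}E\sigma\ge0\quad(a\in\mathbb R,\ \sigma\in\mathcal F),\qquad yt<2\operatorname{Tr}X\rho-\operatorname{Tr}E\rho .$$

Taking $a=0$ shows $y\ge0$. Both conditions survive a small increase of $y$ and the addition of a small positive multiple of $I$ to $E$. After rescaling, we may therefore assume $y=1$ and $E>0$. The first condition now says $(\operatorname{Tr}X\sigma)^2\le\operatorname{Tr}E\sigma$. The second gives

$$t<2\operatorname{Tr}X\rho-\operatorname{Tr}E\rho\le\frac{(\operatorname{Tr}X\rho)^2}{\operatorname{Tr}E\rho}.$$

This proves (3), including the case $W(\rho)=\infty$.

*Part (ii).* For an admissible plan, $1\le\gamma(\rho)^2\le(\sum_in_i|a_i|)^2\le n\operatorname{Tr}Q$. Since $Q/\operatorname{Tr}Q\in\mathcal F$ and $Q\le\rho$, we have $\operatorname{Tr}Q\le\omega(\rho)\le1$. The maximum defining $\omega$ is attained by compactness, so $\omega(\rho)=1$ forces $\rho\in\mathcal F$. For $\rho\in\mathcal F$, the one-term plan $(1,1,\rho)$ is admissible.

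*Part (iii).* In an admissible plan, $n_ia_i^2\sigma_i\le\rho$ for each $i$. So every state that contributes to (1) is supported within the support of $\rho$. Conversely, let $\rho=\sum_ic_i\sigma_i$ with such states. Then $\sum_i|c_i|\sigma_i\le t\rho$ for some $t>0$, and the plan $n_i=t|c_i|$, $a_i=\operatorname{sgn}(c_i)/t$ is admissible.

*Part (iv).* A channel that preserves free states maps admissible plans to admissible plans of the same size. The product of two admissible plans is admissible, because $Q_1\otimes Q_2\le\rho_1\otimes\rho_2$. Given two pairs feasible for (3), the pair $(X_1\otimes X_2,E_1\otimes E_2)$ satisfies the constraint on products of free states. It also does so on their mixtures, because $\sigma\mapsto(\operatorname{Tr}X\sigma)^2-\operatorname{Tr}E\sigma$ is convex. These two facts give multiplicativity. ∎

## 3. Sampling with signed acceptance probabilities

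### 3.1 Procedure

Fix a plan and $0<\delta<1$, and put $b_i=(1-\delta)a_i$.

1. Draw independent numbers $N_i\sim\operatorname{Poi}\big(n_iK/(1-\delta)^2\big)$. Abort if $\sum_iN_i>nK/(1-\delta)^3$.
2. Run the device $N_i$ times on $\sigma_i$. Let $Y_{x,i}$ count the runs on $\sigma_i$ with outcome $x$.
3. For each observed $x$, expand
$$\prod_i(1-b_i+b_iz)^{Y_{x,i}}=\sum_jg_x(j)z^j,$$
and draw $Z_x$ from the distribution $g_x^+/\|g_x^+\|_1$. This is well defined because the coefficients sum to one.
4. Make a list containing $Z_x$ copies of each $x$, shuffle it uniformly, and return its first $K$ entries. Abort if the list is too short.

An aborting protocol returns arbitrary labels.

For $b_i\in[0,1]$, step 3 is ordinary Poisson thinning. Its generating function identity holds for all real $b_i$, a fact that underlies the compensation of detector losses in quantum optics [21]. What we need in addition is that the coefficients are almost nonnegative.

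### 3.2 Sums of signed coins

**Lemma 6.** *There is a universal constant $\kappa_0\ge1$ with the following property. Let $A\ge1$, $0<\delta<1$, and $b_1,\dots,b_L\in[-A,A]$. Put $\mu=\sum_lb_l$, and assume $\sum_lb_l^2\le(1-\delta)\mu$. Write*

$$G(z)=\prod_l(1-b_l+b_lz)=\sum_jg(j)z^j .$$

*If $D=\delta^3\mu/A^2\ge\kappa_0$, then $\|g^-\|_1\le\kappa_0e^{-D/\kappa_0}$.*

*Proof.* We show by the saddle point method that the central coefficients are positive, and then bound the tails.

For complex $|\zeta|\le1/(4A)$ we have $|e^\zeta-1|\le1/(2A)$. So

$$\Lambda(\zeta)=\sum_l\log\big(1+b_l(e^\zeta-1)\big)$$

is analytic there, and $e^{\Lambda(\zeta)}=G(e^\zeta)$. Since $|\log(1+u)-u|\le|u|^2$ for $|u|\le1/2$, we have $|\Lambda(\zeta)-\mu(e^\zeta-1)|\le\mu/(4A^2)$. Cauchy's estimate then gives

$$|\Lambda'''(\zeta)|\le768A\mu+2\mu\le\beta:=800A\mu\qquad\text{for }|\zeta|\le\frac1{8A}.$$

Put $v=\Lambda''(0)=\sum_lb_l(1-b_l)\in[\delta\mu,\mu]$, and define

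$$H=\frac{v^3}{\beta^2}\ge\frac{D}{800^2},\qquad s_0=\frac v{2\beta},\qquad t_0=\beta^{-1/3}.$$

Then $vs_0^2=H/4$ and $vt_0^2=H^{1/3}$. By choosing $\kappa_0$ large, we may assume that $H$ exceeds any fixed constant. In particular, $v^{-1/2}\le t_0\le s_0\le1/(16A)$. For real $|s|\le s_0$ we have $v/2\le\Lambda''(s)\le3v/2$.

For such $s$, define the real numbers $\tilde b_l=b_le^s/(1-b_l+b_le^s)$. They satisfy $\sum_l\tilde b_l(1-\tilde b_l)=\Lambda''(s)$ and

$$\varphi_s(t):=\frac{G(e^{s+it})}{G(e^s)}=\prod_l(1-\tilde b_l+\tilde b_le^{it}).$$

For every real $b$, of either sign,

$$|1-b+be^{it}|^2=1-2b(1-b)(1-\cos t)\le e^{-2b(1-b)(1-\cos t)}.$$

Multiplying these bounds and using $1-\cos t\ge2t^2/\pi^2$ gives

$$|\varphi_s(t)|\le e^{-vt^2/\pi^2}\qquad(|t|\le\pi). \tag{S2}$$

Fourier inversion reads

$$g(j)=\frac{e^{\Lambda(s)-sj}}{2\pi}\int_{-\pi}^{\pi}\varphi_s(t)e^{-itj}\,dt. \tag{S3}$$

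First let $\Lambda'(-s_0)\le j\le\Lambda'(s_0)$, and choose $|s|\le s_0$ with $\Lambda'(s)=j$. For $|t|\le t_0$, the integrand in (S3) equals $\exp(-\Lambda''(s)t^2/2+u)$ with $|u|\le\beta|t|^3/6\le1/6$. Its real part is thus at least $0.8\,e^{-3vt^2/4}$. Since $t_0\ge v^{-1/2}$, this range contributes at least $\frac12v^{-1/2}$ to the real part of the integral. By (S2), the remaining range contributes at most $\pi^{3/2}v^{-1/2}e^{-H^{1/3}/\pi^2}$ in absolute value. For large $H$, it follows that $g(j)>0$.

Next let $j>\Lambda'(s_0)$. Equations (S2) and (S3) with $s=s_0$ give $|g(j)|\le v^{-1/2}e^{\Lambda(s_0)-s_0j}$. Moreover,

$$\Lambda(s_0)-s_0\Lambda'(s_0)=-\int_0^{s_0}s\Lambda''(s)\,ds\le-\frac{vs_0^2}4=-\frac H{16}.$$

Summing the geometric series bounds this tail by $2(s_0\sqrt v)^{-1}e^{-H/16}=4H^{-1/2}e^{-H/16}$. The choice $s=-s_0$ gives the same bound for $j<\Lambda'(-s_0)$. Hence $\|g^-\|_1\le8H^{-1/2}e^{-H/16}$, which proves the lemma. ∎

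### 3.3 Signed thinning of Poisson counts

**Lemma 7.** *There is a universal constant $\kappa_1$ with the following property. Let $A\ge1$ and $0<\delta<1$. Let $Y_i\sim\operatorname{Poi}(\theta_i)$ be finitely many independent variables, and let $b_i\in[-A,A]$ satisfy*

$$\nu:=\sum_i\theta_ib_i>0,\qquad\sum_i\theta_ib_i^2\le(1-\delta)\nu .$$

*Let $g_Y$ be the coefficient sequence of $G_Y(z)=\prod_i(1-b_i+b_iz)^{Y_i}$, and draw $Z$ from $g_Y^+/\|g_Y^+\|_1$. Then, with $D=\delta^3\nu/A^2$,*

$$d_{\rm tv}\big(Z,\operatorname{Poi}(\nu)\big)\le\kappa_1e^{-D/\kappa_1}.$$

*Proof.* By enlarging $\kappa_1$, we may assume $D\ge16\kappa_0$, so that $\nu\ge16$.

We have $\mathbb E\,G_Y(z)=e^{\nu(z-1)}$. Coefficients may be compared because $\mathbb E\prod_i(1+2A)^{Y_i}<\infty$, so $\mathbb E\,g_Y=\operatorname{Poi}(\nu)$. Clipping and normalizing moves $g_Y$ by $2\|g_Y^-\|_1$ in $\ell_1$ norm. Therefore

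$$d_{\rm tv}\big(Z,\operatorname{Poi}(\nu)\big)\le\mathbb E\|g_Y^-\|_1. \tag{S4}$$

*Typical counts.* Put $h_i=(1-\delta/2)b_i-b_i^2$. Call $Y$ typical if $\sum_iY_ib_i\ge\nu/2$ and $\sum_iY_ih_i\ge0$. For typical $Y$, Lemma 6 with slack $\delta/2$ gives

$$\|g_Y^-\|_1\le\kappa_0e^{-D/(16\kappa_0)}.$$

Whenever $|tu_i|\le1$ for all $i$,

$$\mathbb E\,e^{-t\sum_iY_iu_i}\le\exp\Big(-t\sum_i\theta_iu_i+t^2\sum_i\theta_iu_i^2\Big).$$

We use this with $u_i=b_i$ and $t=1/(4A)$, and again with $u_i=h_i$ and $t=\delta/(16A^2)$. In the second case, $|h_i|\le2A|b_i|$, $\sum_i\theta_ih_i\ge\delta\nu/2$, and $\sum_i\theta_ih_i^2\le4A^2\nu$. Markov's inequality gives

$$\operatorname{Prob}(Y\text{ atypical})\le e^{-\nu/(16A)}+e^{-\delta^2\nu/(64A^2)}\le2e^{-D/(64\delta)}. \tag{S5}$$

*Atypical counts.* Here $\|g_Y\|_1$ can be exponentially large, so we bound its second moment. For complex $z$,

$$\mathbb E|G_Y(z)|^2=\exp\Big(2\nu\operatorname{Re}(z-1)+|z-1|^2\sum_i\theta_ib_i^2\Big)\le\exp\big(\nu(|z|^2-1)-\delta\nu|z-1|^2\big).$$

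Take $z=e^{s+it}$ with $s=\pm\nu^{-1/2}$ and $|t|\le\pi$. Then $|z-1|^2\ge2e^s(1-\cos t)\ge t^2/5$ and $\nu(e^{2s}-1-2s)\le4$. By Parseval's identity,

$$\mathbb E\sum_jg_Y(j)^2e^{2s(j-\nu)}\le\frac{e^4}{2\pi}\int_{\mathbb R}e^{-\delta\nu t^2/5}dt\le\frac{e^4}{\sqrt{\delta\nu}}.$$

Also $\sum_je^{-2|j-\nu|/\sqrt\nu}\le2\sqrt\nu$. Adding the bounds for the two signs of $s$ and applying the Cauchy–Schwarz inequality gives

$$\mathbb E\|g_Y\|_1^2\le4e^4\delta^{-1/2}.$$

By (S5) and the Cauchy–Schwarz inequality, atypical counts contribute at most $\sqrt8\,e^2\delta^{-1/4}e^{-D/(128\delta)}$ to (S4). Since $D\ge1$ and $\delta^{-1/4}e^{-1/(256\delta)}$ is bounded on $(0,1)$, this is at most a universal constant times $e^{-D/256}$. Adding the typical contribution proves the lemma. ∎

## 4. Proof of Theorem 3

We analyze the procedure of Sec. 3.1, at first without the abort in step 1. The counts $Y_{x,i}$ are then independent Poisson variables with means

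$$\theta_{x,i}=\frac{n_iK\operatorname{Tr}[M_x\sigma_i]}{(1-\delta)^2}.$$

Put $\nu_x=Kp_x/(1-\delta)$. Equation (1) and the hypothesis on the measurement give

$$\sum_i\theta_{x,i}b_i=\nu_x,\qquad\sum_i\theta_{x,i}b_i^2=K\operatorname{Tr}[M_xQ]\le(1-\delta)\nu_x .$$

Set $Z_x=0$ for unobserved $x$, which agrees with step 3. If $p_x=0$, then $\theta_{x,i}b_i=0$ for all $i$, so $Z_x=0$ almost surely. For all other $x$, Lemma 7 applies. The $Z_x$ are independent, so their joint law is within

$$\kappa_1\sum_{x:\,p_x>0}e^{-\delta^3Kp_x/(\kappa_1A^2)}$$

of $\bigotimes_x\operatorname{Poi}(\nu_x)$.

For exactly Poisson $Z_x$, the list in step 4 has length distributed as $\operatorname{Poi}(K/(1-\delta))$. Given its length, the shuffled list consists of independent samples from $p$. By the Chernoff bound, it is too short with probability at most $e^{-\delta^2K/2}$.

Summing the hypothesis over $x$ gives $\sum_in_ia_i^2\le1=\sum_in_ia_i$, so $n\ge1$ by the Cauchy–Schwarz inequality. The threshold in step 1 is at least $1+\delta$ times the mean of $\sum_iN_i$, and that mean is at least $K$. So step 1 aborts with probability at most $e^{-\delta^2K/3}$. Both abort probabilities are absorbed into (4) by enlarging $\kappa$. ∎

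## 5. Proof of Theorem 2

### 5.1 Achievability for measurements

Suppose $W(\rho)<\infty$, and apply Theorem 3 to an optimal admissible plan. For each fixed measurement, (4) tends to zero as $K\to\infty$. Since $\delta$ is arbitrary, $C_0^{\rm meas}(\rho)\le W(\rho)$.

### 5.2 Achievability for channels

We use the following known result.

**Lemma 8** (Random purification [17]; see [18, Lemma 1]). *For every finite-dimensional system $S$ and every $N$, there is a channel that maps $\Omega^{\otimes N}$, for every state $\Omega$ on $S$, to $\mathbb E\,|\xi\rangle\langle\xi|^{\otimes N}$. Here $|\xi\rangle$ is a purification of $\Omega$ on $S\otimes R$, with $R\simeq S$, rotated by a Haar-random unitary on $R$.*

Following this channel by pure-state tomography is the approach of Ref. [19]. We use the resulting estimate only to choose a filter.

Suppose $W=W(\rho)<\infty$, and take an optimal plan with all $n_i>0$ and $a_i\ne0$. Fix $0<\delta<1$, and put

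$$\mu_i=\frac{n_i}W,\qquad b_i=(1-\delta)a_i,\qquad s=\frac{1-\delta}W,\qquad N=\left\lfloor\frac{WK}{(1-\delta)^3}\right\rfloor .$$

In each run, choose $i$ with probability $\mu_i$, feed $\sigma_i$ to the device, and record $i$ in a flag $F$. This produces $N$ copies of $\Omega=\sum_i\mu_i\,\mathcal N(\sigma_i)\otimes|i\rangle\langle i|_F$. Apply Lemma 8 and condition on the purification $|\xi\rangle$.

Regard $\xi$ as a matrix whose rows index the output of the device and whose columns index $FR$. Applying an operator $V^{\mathsf T}$ to $FR$ replaces $\xi$ by $\xi V$. Let $B=\sum_ib_i|i\rangle\langle i|_F\otimes I_R$ and $\varrho=\mathcal N(\rho)$. Admissibility of the plan and positivity of $\mathcal N$ give

$$\xi B\xi^\dagger=s\varrho=:\nu,\qquad\xi B^2\xi^\dagger\le(1-\delta)\nu. \tag{S6}$$

Let $P$ project onto the support of $\nu$, and let $\nu_0$ be the least nonzero eigenvalue of $\nu$. Since $B$ is invertible, (S6) implies $P\xi=\xi$. Below, implicit constants may depend on the plan, $\delta$, the output dimension, and $\nu_0$, but not on $K$ or on the choice of $\xi$.

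*The protocol.* Measure $\lceil\delta N\rceil$ copies of $|\xi\rangle$ with a fixed informationally complete measurement. Let $\hat\xi$ be the pure state closest to the linear-inversion estimate in Hilbert–Schmidt norm. After fixing the irrelevant phase of $\xi$, the error $h=\|\hat\xi-\xi\|_2$ satisfies $\mathbb E\,h^2=O(1/N)$.

Let $\hat P$ project onto the eigenvectors of $\hat\nu=\hat\xi B\hat\xi^\dagger$ with eigenvalue at least $N^{-1/4}$. Define

$$\chi=\hat P\hat\xi,\qquad\Gamma=\chi B\chi^\dagger=\hat P\hat\nu\hat P,\qquad V=B\chi^\dagger\Gamma^{-1/2},$$

with the inverse taken on the range of $\hat P$. Abort if $\|V\|>1$. Otherwise, apply to $FR$ in each remaining copy an instrument whose accepting Kraus operator is $V^{\mathsf T}$. Return the device outputs of the first $K$ accepted copies, and abort if there are too few.

*The filter is a contraction.* We have $\|\hat\nu-\nu\|\le2\|B\|h$. By Markov's inequality, the event $2\|B\|h<N^{-1/4}$ fails with probability $O(N^{-1/2})$. Assume this event, and let $N$ be so large that $N^{-1/4}\le\nu_0/4$. Weyl's inequality gives

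$$\Gamma\ge\tfrac34\nu_0\hat P,\qquad\|(I-\hat P)\hat\nu\|\le2\|B\|h .$$

Hence $\|(I-\hat P)P\|\le\|(I-\hat P)\nu\|/\nu_0\le4\|B\|h/\nu_0$. Since $\chi-\xi=\hat P(\hat\xi-\xi)-(I-\hat P)P\xi$, we get $\|\chi-\xi\|_2=O(h)$. Equation (S6) then yields $\chi B^2\chi^\dagger\le(1-\delta)\Gamma+O(h)I$. So for large $N$,

$$V^\dagger V=\Gamma^{-1/2}\chi B^2\chi^\dagger\Gamma^{-1/2}\le\big(1-\delta+O(h)\big)I\le I .$$

*The first-order error cancels.* The unnormalized output of an accepted copy is $\tilde\nu=\xi VV^\dagger\xi^\dagger$. Put

$$\Delta=B-VV^\dagger=B-B\chi^\dagger\Gamma^{-1}\chi B .$$

This matrix is Hermitian, and $\chi\Delta=\chi B-\hat P\chi B=0$. Therefore

$$\nu-\tilde\nu=\xi\Delta\xi^\dagger=(\xi-\chi)\Delta(\xi-\chi)^\dagger .$$

Since $\|\Delta\|\le\|B\|+1$, it follows that $\|\nu-\tilde\nu\|_1=O(h^2)$.

Given $\xi$ and $\hat\xi$, each copy is accepted independently with probability $s+O(h^2)$. The accepted outputs are independent copies of a state $\tilde\varrho=\varrho+O(h^2)$. Because $P\xi=\xi$, this state is supported within the support of $\varrho$. Bounding the relative entropy by the Petz–Rényi divergence of order two gives

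$$D(\tilde\varrho\|\varrho)\le\log\operatorname{Tr}[\tilde\varrho^2\varrho^{-1}]\le\operatorname{Tr}[(\tilde\varrho-\varrho)^2\varrho^{-1}]=O(h^4).$$

By additivity and Pinsker's inequality, $\|\tilde\varrho^{\otimes K}-\varrho^{\otimes K}\|_1=O(\sqrt K\,h^2)$. The expectation of this bound is $O(K^{-1/2})$.

The number of accepted copies is binomial with mean at least $K/(1-\delta)-O(\sqrt K)$. By Chebyshev's inequality, it is below $K$ with probability $O(1/K)$. The total error is thus $O(K^{-1/2})$ for each fixed $\mathcal N$. Since $\delta$ is arbitrary, $C_0^{\rm ch}(\rho)\le W(\rho)$.

### 5.3 Strong converse

A measurement is a channel with classical output. For such a device, measuring the protocol's output does not increase its error, and quantum processing of the outcomes can be simulated with classical randomness. So it suffices to show that no $C$ with $0<C<W(\rho)$ is $\epsilon$-achievable for measurements, for any $\epsilon<1$.

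*The measurements.* By (3), there is a feasible pair $(X,E)$ with $E>0$ and

$$J:=\frac{(\operatorname{Tr}X\rho)^2}{\operatorname{Tr}E\rho}>C .$$

Replacing $(X,E)$ by $(tX,t^2E)$, we may assume $E\le I$. Choose $\alpha\in(0,1)$ so small that

$$\lambda:=\sqrt{(1+\alpha)^3vC/J}<1,\qquad\text{where }v=\frac1{1-\alpha^2}.$$

Choose $\theta_0>0$ with $\pm\theta_0X\le\alpha E$. For an integer $r$ and $\theta\in[-\theta_0,\theta_0]^r$, define a measurement with $2r+1$ outcomes by

$$M_{j,\pm}^\theta=\frac{E\pm\theta_jX}{2r}\quad(j=1,\dots,r),\qquad M_0^\theta=I-E .$$

Suppose that $C$ is $\epsilon$-achievable, and take the corresponding protocols for $2r+1$ outcomes. We may assume that they use exactly $N=\lfloor CK\rfloor$ runs. Draw $\theta$ from a smooth density $q$ with compact support inside the cube, and put $q_1=\int|\nabla q|$. Here $|\cdot|$ is the Euclidean norm.

*Ideal samples determine $\theta$ accurately.* Let $K_{j,\pm}$ count the returned labels $(j,\pm)$, and set

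$$\hat\theta_j=\frac{r\,(K_{j,+}-K_{j,-})}{K\operatorname{Tr}X\rho},\qquad R=r\sqrt{\frac{1+\alpha}{JK}} .$$

For ideal samples, $\sqrt K(\hat\theta-\theta)$ converges in law to a centered Gaussian with covariance $(r/J)I-\theta\theta^{\mathsf T}\le(r/J)I$. Its squared norm is stochastically dominated by $(r/J)\chi_r^2$. Chebyshev's inequality gives $\operatorname{Prob}(\chi^2_r\ge(1+\alpha)r)\le2/(\alpha^2r)$.

For each $\theta$, replacing ideal samples by the output of the protocol changes probabilities by at most $\epsilon+o(1)$. Averaging over $\theta$ with Fatou's lemma gives

$$\liminf_{K\to\infty}\operatorname{Prob}\big(|\hat\theta-\theta|\le R\big)\ge1-\epsilon-\frac2{\alpha^2r}. \tag{S7}$$

*Runs on free states have a small score.* Fix the random seed of the protocol. The $t$th input $\sigma_t$ is then a function of the earlier outcomes. The likelihood of the outcomes $y_1,\dots,y_N$ is $L_\theta=\prod_t\operatorname{Tr}[M^\theta_{y_t}\sigma_t]$.

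Write $S=\nabla_\theta\log L_\theta=\sum_tD_t$, and put $x_t=\operatorname{Tr}X\sigma_t$ and $e_t=\operatorname{Tr}E\sigma_t$. If $y_t=0$, then $D_t=0$. If $y_t=(j,\pm)$, then $D_t$ has the entry $\pm x_t/(e_t\pm\theta_jx_t)$ in position $j$ and zeros elsewhere. Thus

$$|D_t|\le b:=\frac{\alpha}{(1-\alpha)\theta_0}.$$

Given $\theta$ and the past, $D_t$ has mean zero. Its covariance is diagonal, with entries

$$\frac{x_t^2e_t}{r(e_t^2-\theta_j^2x_t^2)}\le\frac vr\cdot\frac{x_t^2}{e_t}\le\frac vr .$$

The last step is the witness constraint, which holds however $\sigma_t$ was chosen.

Let $S_t=\sum_{u\le t}D_u$. Then

$$|S|^2-\sum_t\mathbb E\big[|D_t|^2\,\big|\,\text{past}\big]=\sum_t\Big(|D_t|^2-\mathbb E\big[|D_t|^2\,\big|\,\text{past}\big]\Big)+2\sum_tS_{t-1}\cdot D_t .$$

The subtracted sum on the left is at most $vN$. The two terms on the right are martingales. Their second moments are at most $b^4N$ and $4\sum_t(v/r)\,v(t-1)\le2v^2N^2/r$, respectively. Hence

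$$\mathbb E\big(|S|-\sqrt{vN}\big)_+\le\frac{\mathbb E\big(|S|^2-vN\big)_+}{2\sqrt{vN}}\le b^2+\sqrt{vN/r}. \tag{S8}$$

*Integration by parts.* Choose a smooth $f:[0,\infty)\to[0,1]$ that equals one on $[0,1]$, vanishes on $[1+\alpha,\infty)$, and satisfies $|f'|\le2/\alpha$. Put

$$u=\hat\theta-\theta,\qquad\Phi(u)=u\,f(|u|/R),\qquad\bar f=\mathbb E f(|u|/R).$$

For each seed and sequence of outcomes, $\hat\theta$ is fixed, and the divergence in $\theta$ of $q(\theta)L_\theta\Phi(\hat\theta-\theta)$ integrates to zero. Summing over outcomes and averaging over seeds gives

$$\mathbb E\big[\operatorname{div}\Phi(u)\big]=\mathbb E\big[\Phi(u)\cdot(S+\nabla\log q)\big].$$

We have $\operatorname{div}\Phi(u)\ge rf(|u|/R)-4/\alpha$ and $|\Phi(u)|\le(1+\alpha)Rf(|u|/R)$. Together with (S8), this yields

$$r\bar f-\frac4\alpha\le(1+\alpha)R\Big(\sqrt{vN}\,\bar f+\sqrt{vN/r}+b^2+q_1\Big).$$

Now $(1+\alpha)R\sqrt{vN}\le\lambda r$, and $R\to0$ as $K\to\infty$ with $r$ fixed. Since $\operatorname{Prob}(|u|\le R)\le\bar f$, comparison with (S7) gives

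$$1-\epsilon-\frac2{\alpha^2r}\le\frac{4/\alpha+\sqrt r}{(1-\lambda)r}.$$

The numbers $\alpha$ and $\lambda$ do not depend on $r$, so this fails for large $r$. Thus both costs are at least $W(\rho)$, also when $W(\rho)=\infty$. With Secs. 5.1 and 5.2, this proves Theorem 2. ∎

## 6. Proof of Proposition 4

By the minimax theorem, there is $0\le E\le I$ with $\operatorname{Tr}E\rho\ge e+T$, where $e=\max_{\sigma\in\mathcal F}\operatorname{Tr}E\sigma$. In particular, $1-e\ge T$.

Put $r'=\lceil r/T\rceil$, and take $m\ge rr'+N$ labels. Choose uniformly random disjoint sets of labels $S_1$ and $S_0$, of sizes $r'$ and $r$. Set $M_x=E/r'$ on $S_1$, $M_x=(I-E)/r$ on $S_0$, and $M_x=0$ elsewhere. All nonzero $p_x$ are at least $\kappa_\rho/r$, with $\kappa_\rho>0$ depending only on $\rho$ and $\mathcal F$.

Condition on the seed and on all outcomes, so that the returned label $x$ is fixed. Condition also on the set to which each observed label other than $x$ belongs.

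If $x$ was never observed, it lies in $S_1$ with probability at most $r'/(m-N)\le1/r$. If it was observed $j\ge1$ times, Bayes' rule bounds the odds of $x\in S_1$ against $x\in S_0$ by

$$\frac{r'}{r-N}\left(\frac{e/r'}{(1-e)/r}\right)^j\le\frac e{1-e}\cdot\frac r{r-N}.$$

The inequality holds because the ratio in parentheses is at most one.

In both cases, $\operatorname{Prob}(x\in S_1)\le e+2N/r$. An ideal sample lies in $S_1$ with probability at least $e+T$. So the error, averaged over $S_0$ and $S_1$, is at least $T-2N/r$. ∎

## 7. Proof of Proposition 5

*Part (i).* The formula for $w$ defines a seminorm on the span of $\mathcal F$, which is continuous because the dimension is finite. By compactness, $\ell\ge\ell_0>0$ on $\mathcal F$, so $w(\psi)\ge\sqrt{\ell_0}$. Write $\ell_i=\ell(\sigma_i)$.

If $\ell(\rho)\le\eta$, every admissible plan for $\rho$ satisfies

$$w(\rho)^2\le\Big(\sum_in_i|a_i|\sqrt{\ell_i}\Big)^2\le n\operatorname{Tr}[Q(I-\psi)]\le n\eta .$$

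Such states tend to $\psi$ uniformly as $\eta\to0$, so the lower limit is at least $w(\psi)^2$.

For the upper limit, take any decomposition $\psi=\sum_ic_i\sigma_i$ with all $c_i\ne0$, and put $w_0=\sum_i|c_i|\sqrt{\ell_i}$. Define

$$t_i=\frac{\eta\,|c_i|}{w_0\sqrt{\ell_i}},\qquad t=\sum_it_i,\qquad\rho=(1-t)\psi+\sum_it_i\sigma_i .$$

For small $\eta$, this is a state with $\ell(\rho)=\eta$. It equals $\sum_ic_i'\sigma_i$ with $c_i'=(1-t)c_i+t_i$, and $c_i'\to c_i$ as $\eta\to0$.

The plan $n_i=(c_i')^2/t_i$, $a_i=t_i/c_i'$ has $Q=\sum_it_i\sigma_i\le\rho$. Its size satisfies

$$\eta\sum_in_i=w_0\sum_i\frac{(c_i')^2\sqrt{\ell_i}}{|c_i|}\longrightarrow w_0^2 .$$

Taking the infimum over decompositions proves (i).

*Part (ii).* Put

$$E=I-\psi,\qquad X=\frac{\sqrt{e_0e_1}\,I-E}{\sqrt{e_1}-\sqrt{e_0}},\qquad u=\operatorname{Tr}X\rho_\eta=\frac{\sqrt{e_0e_1}-\eta}{\sqrt{e_1}-\sqrt{e_0}} .$$

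The quantity $(\operatorname{Tr}X\sigma)^2-\operatorname{Tr}E\sigma$ is a convex function of $\ell(\sigma)$ that vanishes at $e_0$ and $e_1$. It is therefore nonpositive on $\mathcal F$, and (S1) gives $W(\rho_\eta)\ge u^2/\eta$.

For the matching plan, write $\rho_\eta=c_+\rho_{e_0}-c_-\rho_{e_1}$, with

$$c_+=\frac{e_1-\eta}{e_1-e_0},\qquad c_-=\frac{e_0-\eta}{e_1-e_0}.$$

These coefficients satisfy $c_+\sqrt{e_0}+c_-\sqrt{e_1}=u$. Use the states $\rho_{e_0}$ and $\rho_{e_1}$ with

$$a_+=\frac\eta{u\sqrt{e_0}},\qquad a_-=-\frac\eta{u\sqrt{e_1}},\qquad n_\pm=\frac{c_\pm}{|a_\pm|}.$$

This plan has size $u^2/\eta$. Its second moment is $Q=y\psi+\eta\tau$ for some $y\ge0$. Since $Q$ is proportional to a free state, $y\le\eta(1-e_0)/e_0\le1-\eta$. Hence $Q\le\rho_\eta$, which proves (6). ∎
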